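\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,lmodern}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\sX}{\mathscr{X}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Generic Identifiability and Robust Parameter Estimation in Finite Mixtures of Group Families}
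\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider finite mixtures in which each component is the image of a probability distribution, taken from a known list of kernels, under an unknown element of a connected Lie group. We give a necessary and sufficient condition for almost every mixture, of every order, to be identifiable among the mixtures that have no more parameters. Every kernel satisfies it when the group has no invariant probability. This covers all location-scale and affine families, with no assumption of density, smoothness or moments. Under this condition, a robust estimator selects the order and the family of each component among finitely many candidates, and it converges at the rate $1/\sqrt n$ for almost every parameter. This result requires compact parameter sets, except for affine families whose kernels give no mass to hyperplanes. Finally, for a class of affine families of piecewise smooth densities, we bound the Hellinger distance to almost every mixture from below, component by component. When these families are VC-subgraph, $\rho$-estimators therefore recover each component as precisely as if all the others were known, up to a logarithmic factor.
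\end{abstract}

\section{Introduction}

A finite mixture describes a population made of hidden groups by a distribution of the form
\begin{equation}\label{eq:mix}
P=\sum_{k=1}^K w_kF_k ,
\end{equation}
where the weights $w_k$ are positive and sum to one, and each emission distribution $F_k$ belongs to a given emission model. Many emission models are \emph{group families}, obtained by letting a group of transformations act on a single distribution, the \emph{kernel}. Location-scale families are of this kind. So are elliptical families with a fixed generator, the uniform distributions on simplices, and the rotations of a distribution on the sphere.

Lecestre \cite{lecestre} proved that the $\rho$-estimators of Baraud \& Birg\'e \cite{bb} estimate $P$ robustly as soon as the emission densities form VC-subgraph classes. To pass from $P$ to its components, one needs a lower bound on the distance between two mixtures, and \cite{lecestre} obtains such bounds case by case. The cases are regular models with an invertible Fisher information, two-component models with one known component, and mixtures of Gaussian and Cauchy distributions. In the last case the family of each component is also recovered, when $K$ is known. The same paper recalls that mixtures of uniform distributions need not be identifiable. This raises the question we study here: for which kernels can one recover the order, the families and the parameters of a mixture?

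The classical answers rest on linear independence. Following Teicher \cite{teicher}, Yakowitz \& Spragins \cite{ys} showed that all the finite mixtures of a family are identifiable if and only if the family is linearly independent, and they verified this for translation families. Other groups have been treated under conditions on the form or the tails of the kernel, by Kent \cite{kent} for directional data and by Holzmann \emph{et al} \cite{hmg} for elliptical distributions. Rates of convergence are usually derived from strong identifiability, which also requires derivatives of the densities to be linearly independent. We refer to Chen \cite{chen}, Ho \& Nguyen \cite{hn}, Heinrich \& Kahn \cite{hk}, Ho \emph{et al} \cite{hnr} and the survey of Nguyen \& Wei \cite{nw}. These conditions have to be checked for each kernel, and they can fail. For latent structure models, Allman \emph{et al} \cite{amr} showed how much can be gained by allowing a negligible set of exceptional parameters. We adopt this notion of \emph{generic} identifiability.

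Our main result, Theorem~\ref{th:main}, characterizes the collections of group families, for connected Lie groups, whose mixtures are generically identifiable at every order. Here a mixture is compared with all those that have no more parameters. Apart from families reduced to one distribution, there is a single obstruction: a one-parameter subgroup that changes the kernel only within a finite-dimensional invariant space of measures. It cannot occur when the group has no invariant probability. In particular, mixtures of location-scale families are generically identifiable \emph{whatever the kernels are}. To our knowledge, this is new even for a single location-scale family on the line.

We then turn to estimation, with finitely many candidate families. Their parameter sets must be compact, unless the families are affine and their kernels give no mass to hyperplanes. For almost every true mixture, a penalized minimum distance estimator finds $K$ and the family of each component, and it estimates all the parameters at the rate $1/\sqrt n$. A small proportion $\varepsilon$ of contamination adds an error of order $\varepsilon$. No Fisher information and no VC property is needed.

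Singular densities allow faster rates, as shown by Ibragimov \& Has'minski\u{\i} \cite{ih} for a single distribution and by \cite[Theorem 7]{lecestre} for one two-component model. We consider affine families of piecewise smooth densities with regular tails, which may have jumps and arbitrary isolated singularities. At almost every mixture, we prove that the squared Hellinger distance dominates the sum of the contributions of the individual components. Together with the risk bound of \cite{lecestre} for VC-subgraph classes, this gives fast rates for any number of unknown components. All these results are pointwise. Their constants depend on the true mixture and are not explicit, and we do not address computation.

The proof of Theorem~\ref{th:main} borrows from the geometry of secant varieties, which Am\'endola \emph{et al} \cite{ars} applied to the moments of Gaussian mixtures. Proving uniqueness through tangent spaces goes back to Terracini and to Chiantini \& Ciliberto \cite{cc}. The closest result we know is that of Massarenti \& Mella \cite[Theorem 1.5]{mm}. They deduce the identifiability of a projective variety from the independence of its generic tangent spaces and the non-degeneracy of its Gauss map. Our Lemma~\ref{lem:position} is related to the stationarity argument of Blomenhofer \& Casarotti \cite{bc} for invariant varieties. An arbitrary group family is not algebraic, and it may have no density to differentiate. We make it analytic by testing it against the analytic vectors of Nelson \cite{nelson}. The key step is then Lemma~\ref{lem:flat}, in which the invariance of the total variation norm replaces any hypothesis on the Gauss map.

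Section~\ref{sec:framework} sets out the framework. Section~\ref{sec:ident} contains the identifiability theorem and the resulting lower bound on the distance between mixtures. Section~\ref{sec:est} deals with model selection and estimation. The proofs are in the appendix, whose last section gathers those of the lemmas.

\section{The statistical framework}\label{sec:framework}

Let $X_1,\dots,X_n$ be independent, with distributions $P_1^*,\dots,P_n^*$ on a locally compact, second countable Hausdorff space $\sX$. A connected Lie group $\Gamma$ acts continuously on $\sX$, and $\gamma\mu$ denotes the image of a measure $\mu$ under $\gamma\in\Gamma$. For each $\lambda$ in an at most countable set $\Lambda$, we are given a closed connected subgroup $\Gamma_\lambda$ of $\Gamma$ and a Borel probability $G_\lambda$ on $\sX$. They define the emission model
\[
\sF_\lambda=\{\gamma G_\lambda;\ \gamma\in\Gamma_\lambda\}.
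\]
We identify $\sF_\lambda$ with the quotient of $\Gamma_\lambda$ by the stabilizer of $G_\lambda$. It is a connected real-analytic manifold, whose dimension we denote by $d_\lambda$. We equip it with any Riemannian distance, written $\dist$. For the location-scale family of a non-degenerate kernel on $\R$, we have $d_\lambda=2$ and we may use the Euclidean distance between the pairs $(z,\sigma)$.

On a manifold, \emph{negligible} and \emph{almost every} refer to the Lebesgue measure in charts. To avoid listing a model twice, we assume throughout that if $\lambda\ne\lambda'$ and $d_\lambda=d_{\lambda'}$, then $\sF_\lambda\cap\sF_{\lambda'}$ is negligible in both models. This is automatic for distinct orbits of the same group. Nested models of different dimensions are allowed.

A \emph{structure} is a tuple $\theta=(K,\lambda_1,\dots,\lambda_K)$ with $K\ge1$. A \emph{representation} with structure $\theta$ is a triple $\pi=(\theta,w,F)$, where the $w_k$ are positive with sum one and $F_k\in\sF_{\lambda_k}$. We write $P_\pi$ for the mixture \eqref{eq:mix} and set
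\[
D(\pi)=\sum_{k=1}^K(1+d_{\lambda_k}).
\]
The representations with structure $\theta$ form a manifold $\Pi_\theta$ of dimension $D(\pi)-1$. A \emph{reordering} of $\pi$ is obtained by permuting the triples $(\lambda_k,w_k,F_k)$. We say that $\ov\pi$ is \emph{identifiable} if, for every representation $\pi$ with any structure,
\begin{equation}\label{eq:ident}
P_\pi=P_{\ov\pi}\ \text{ and }\ D(\pi)\le D(\ov\pi)\quad\Longrightarrow\quad \pi\text{ is a reordering of }\ov\pi .
\end{equation}
When all the $d_\lambda$ are equal, the inequality means that $\pi$ has no more components than $\ov\pi$.

A finite signed measure $\mu$ is called \emph{band-limited} for $\Gamma_\lambda$ if the measures $\gamma\mu$, $\gamma\in\Gamma_\lambda$, span a finite-dimensional space. For the rotations of the circle, these are the measures whose density is a trigonometric polynomial.

\begin{assumption}\label{ass:band}
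For all $\lambda\in\Lambda$, we have $d_\lambda\geq1$, and there is no one-parameter subgroup $(\gamma_t)_{t\in\R}$ of $\Gamma_\lambda$ such that the measures $\gamma_tG_\lambda-G_\lambda$ are all band-limited for $\Gamma_\lambda$ and not all zero.
\end{assumption}

We measure the error on the parameters by
\[
\ell(\pi,\ov\pi)=1\wedge\min\sum_{k}\left[|w_k-\ov w_k|+\dist(F_k,\ov F_k)\right],
\]
where the minimum runs over the reorderings of $\pi$ that have the same structure as $\ov\pi$. If there is none, $\ell(\pi,\ov\pi)=1$. Hence $\ell(\pi,\ov\pi)<1$ implies that $\pi$ has the right order and the right emission models. We write $d_{TV}$ for the total variation distance and $h$ for the Hellinger distance, with $h^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$. The \emph{affine case} is the one where $\sX=\R^d$ and $\Gamma$ is the group of maps $x\mapsto Ax+z$ with $\det A>0$.

\section{Identifiability of mixtures of group families}\label{sec:ident}

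\subsection{The main result}

\begin{theorem}\label{th:main}
\begin{itemize}
\item[(i)] If Assumption~\ref{ass:band} holds, then for every structure $\theta$, almost every $\ov\pi\in\Pi_\theta$ is identifiable.
\item[(ii)] If it fails for some $\lambda$, there exists $K_0$ with the following property. For all $K\ge K_0$ and $\theta=(K,\lambda,\dots,\lambda)$, for almost every $\ov\pi\in\Pi_\theta$, a continuum of representations $\pi\in\Pi_\theta$ satisfy $P_\pi=P_{\ov\pi}$.
\end{itemize}
\end{theorem}

Both restrictions in (i) are needed. Example 1 of \cite{lecestre} gives two different mixtures of two uniform distributions that coincide, so the exceptional set can be non-empty. Moreover, every uniform distribution on an interval is a mixture of two others, so the bound on $D(\pi)$ cannot be removed from \eqref{eq:ident}.

It also matters that each emission model is a single orbit. The set of all mixtures of two Gaussian distributions is an analytic model that is invariant under translations. Yet a mixture of two of its members can in general be rewritten by pairing the four Gaussian distributions differently.

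\subsection{Application to the usual groups}

For many groups, Assumption~\ref{ass:band} holds for all kernels.

\begin{corollary}\label{cor:all}
Assume that no $\Gamma_\lambda$ leaves a probability on $\sX$ invariant. Then Assumption~\ref{ass:band} holds for any kernels $G_\lambda$. Hence almost every representation, with any structure, is identifiable.
\end{corollary}

This applies to every group of affine maps of $\R^d$ that contains a non-zero translation. It thus covers location-scale families with a scalar, diagonal or full scale matrix, as well as rigid motions. It also applies to scale families on $\R^d\setminus\{0\}$, to the action $x\mapsto AxA^T$ on positive definite matrices, and to the isometries of hyperbolic space. The kernels may be discrete, singular or heavy-tailed, and some of them may be finite mixtures of the others.

For compact groups, the answer depends on the kernel.

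\begin{example}
Rotating a kernel $G$ on the circle by an angle $t$ multiplies its $j$-th Fourier coefficient by $e^{ijt}$. Taking $t/\pi$ irrational, we see that Assumption~\ref{ass:band} holds if and only if $G$ has infinitely many non-zero Fourier coefficients.
\end{example}

\begin{example}
Let the two-dimensional torus act on itself, and take $G=\frac12\,G_1\otimes U+\frac12\,U\otimes G_2$. Here $U$ is uniform on the circle, $G_2$ has a density proportional to $1+\cos x$, and $G_1$ is arbitrary. The rotations of the second coordinate violate Assumption~\ref{ass:band}. It is therefore not enough that the emission model span an infinite-dimensional space.
\end{example}

\subsection{A lower bound on the distance between mixtures}

To obtain rates, we must prevent components from escaping to infinity in their model.

\begin{assumption}\label{ass:comp}
The set $\Lambda$ is finite and one of the following holds.
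\begin{itemize}
\item[a)] A compact subset of each $\sF_\lambda$ is given. A representation is called admissible if its emission distributions lie in these subsets.
\item[b)] We are in the affine case and each $G_\lambda$ gives mass zero to every affine hyperplane. All representations are called admissible.
\end{itemize}
\end{assumption}

Case b) includes all kernels with a Lebesgue density, and it puts no bound on the locations and scales. Neither case puts a lower bound on the weights.

In Appendix~\ref{app:main} we construct a sequence $(\varphi_j)_{j\ge1}$ of continuous functions, bounded by one, which depends only on the action of $\Gamma$. In the affine case one may take $\varphi_j(x)=\exp(-|x-t_j|^2)$, where $(t_j)$ enumerates $\mathbb Q^d$. For a finite signed measure $\mu$, we set
\[
\|\mu\|^2=\sum_{j\ge1}2^{-j}\left(\int\varphi_j\,d\mu\right)^2 .
\]
For probabilities $P$ and $Q$, we have
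\begin{equation}\label{eq:compare}
\|P-Q\|\le 2\,d_{TV}(P,Q)\le2\sqrt2\,h(P,Q).
\end{equation}

\begin{theorem}\label{th:inverse}
Let Assumptions~\ref{ass:band} and~\ref{ass:comp} hold. For every structure $\theta$ and almost every admissible $\ov\pi\in\Pi_\theta$, there exists $c(\ov\pi)>0$ such that
\[
\|P_\pi-P_{\ov\pi}\|\ge c(\ov\pi)\,\ell(\pi,\ov\pi)
\]
for all admissible $\pi$ with $D(\pi)\le D(\ov\pi)$.
\end{theorem}

By \eqref{eq:compare}, the same bound holds for $d_{TV}$ and for $h$, with other constants.

\section{Model selection and parameter estimation}\label{sec:est}

\subsection{Construction of the estimator}

Let $P_n$ be the empirical measure and let $a>0$. For an admissible representation $\pi$, of any order, we set
\[
\operatorname{crit}(\pi)=\|P_\pi-P_n\|+aD(\pi).
\]
The estimator $\hat\pi$ is any measurable admissible representation such that $\operatorname{crit}(\hat\pi)\le\inf\operatorname{crit}+1/n$. One may take the first suitable term of a fixed dense sequence. Minimum distance estimators for norms of this type were studied by Ch\'erief-Abdellatif \& Alquier \cite{ca} and, for mixtures, by Wei \emph{et al} \cite{wmn}.

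\subsection{The performance of the estimator}

\begin{theorem}\label{th:est}
Let Assumptions~\ref{ass:band} and~\ref{ass:comp} hold. For every structure $\theta$ and almost every admissible $\ov\pi\in\Pi_\theta$, there exist positive constants $a_0(\ov\pi)$ and $C(\ov\pi)$ with the following property. For any $n\ge1$, $\xi>0$ and $P_1^*,\dots,P_n^*$, set
\[
r=2\,d_{TV}\left(\frac1n\sum_{i=1}^nP_i^*,\,P_{\ov\pi}\right)+\frac{2+\sqrt{2\xi}}{\sqrt n}.
\]
If $r<a\le a_0(\ov\pi)$, then with probability at least $1-e^{-\xi}$, the estimator $\hat\pi$ has structure $\theta$ up to reordering and
\[
\ell(\hat\pi,\ov\pi)\le C(\ov\pi)\,r .
\]
\end{theorem}

Suppose first that the data are i.i.d.\ with distribution $P_{\ov\pi}$, and take $a=1/\log n$. The condition on $a$ holds for $n$ large enough. The order and the emission models are then selected consistently, and the parameters are estimated at the rate $1/\sqrt n$. When $K\ge2$, this rate cannot be improved for the weights, even if the labels are observed. Theorem 9 of \cite{lecestre} gives the rate $\sqrt{(\log n)/n}$ for Gaussian and Cauchy components when $K$ is known. Here the kernels are arbitrary and $K$ is unknown, at the price of a negligible set of parameters.

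If $P_i^*=(1-\varepsilon)P_{\ov\pi}+\varepsilon Q_i$ with arbitrary $Q_i$, the error is of order $\varepsilon+1/\sqrt n$ as long as $r<a\le a_0(\ov\pi)$. Some threshold on $\varepsilon$ is unavoidable, since the contamination could itself be an additional component. Only the average of the marginals enters the bound, so the labels may also be deterministic.

\subsection{The case of densities with singularities}

We now look for the rate of each individual component. Given $\ov\pi$, we set
\[
e_k(F)=h\left(P_{\ov\pi},\,P_{\ov\pi}+\ov w_k(F-\ov F_k)\right),\qquad F\in\sF_{\lambda_k}.
\]
This is the Hellinger distance in the model where the weights and all the other components are known. By the usual two-point bound, $F$ cannot be reliably distinguished from $\ov F_k$ in that model when $n\,e_k^2(F)$ is small. We denote by $\mathcal B(x,\eta)$ the closed Euclidean ball of center $x$ and radius $\eta$.

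\begin{assumption}\label{ass:sing}
We are in the affine case, $\Lambda$ is finite, and each $\Gamma_\lambda$ contains all the translations. Each $G_\lambda$ has a Lebesgue density $u^2$, with $u:\R^d\to[0,\infty)$, for which there exist a compact negligible set $N$ and a finite set $S\subset N$ such that:
\begin{itemize}
\item[a)] $u$ is of class $C^1$ outside $N$, and $\int_{|x|>R}|x|^2|\nabla u(x)|^2dx<\infty$ for $R$ large enough;
\item[b)] for every compact set $J\subset\R^d\setminus S$, there exist a finite measure $m$ and positive constants $b,\eta_0$ such that
\[
|u(y)-u(x)|\le\eta^{1-d}\,m\big(\mathcal B(x,b\eta)\big)\quad\text{for } x\in J,\ 0<\eta\le\eta_0,\ |y-x|\le\eta .
\]
\end{itemize}
\end{assumption}

Nothing is required near the points of $S$. When $N=S$, condition b) follows from a), with $m$ a multiple of the Lebesgue measure on a large ball. This covers the Gaussian, Student, Laplace, uniform, Pareto, gamma and beta densities. Condition b) also allows jumps along hypersurfaces. It holds if $u$ is a finite sum of $C^1$ functions multiplied by indicators of bounded Lipschitz domains, as one sees by adding multiples of the surface measures to $m$.

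\begin{theorem}\label{th:hell}
Let Assumption~\ref{ass:sing} hold. For every structure $\theta$ and almost every $\ov\pi\in\Pi_\theta$, there exists $c(\ov\pi)>0$ such that every $\pi\in\Pi_\theta$ satisfies, after a reordering that preserves $\theta$,
\[
h^2(P_{\ov\pi},P_\pi)\ge c(\ov\pi)\left[|w-\ov w|^2+\sum_{k=1}^Ke_k^2(F_k)\right].
\]
\end{theorem}

Suppose that the densities of $\sF_{\lambda_k}$ form a VC-subgraph class of index $V_k$, and let $\ov V=\sum_kV_k$. Let $P_{\tilde\pi}$, with $\tilde\pi\in\Pi_\theta$, be a $\rho$-estimator as in the second part of \cite[Theorem 1]{lecestre}. That theorem and the triangle inequality give, with probability at least $1-e^{-\xi}$,
\[
C\,h^2(P_{\ov\pi},P_{\tilde\pi})\le\frac1n\sum_{i=1}^nh^2(P_i^*,P_{\ov\pi})+\frac{\ov V[1+\log(Kn)]+\xi}{n},
\]
where $C>0$ is universal. The next result follows at once.

\begin{corollary}\label{cor:rho}
Let Assumption~\ref{ass:sing} hold, with VC-subgraph classes of emission densities. For almost every $\ov\pi\in\Pi_\theta$, there exists $C(\ov\pi)$ such that for all $n\ge2$ and $\xi>0$, with probability at least $1-e^{-\xi}$ and after reordering,
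\[
|\tilde w-\ov w|^2+\sum_{k=1}^Ke_k^2(\tilde F_k)\le C(\ov\pi)\left[\frac1n\sum_{i=1}^nh^2(P_i^*,P_{\ov\pi})+\frac{\log n+\xi}{n}\right].
\]
\end{corollary}

Up to the factor $\log n$, each component is thus estimated as if the others were known. If $\theta$ is unknown, one may compute the $\rho$-estimator on the structure selected by $\hat\pi$. Under the conditions of Theorem~\ref{th:est}, the same bound then holds with probability at least $1-2e^{-\xi}$. In the two examples below, the assumptions of the corollary are in force and the data are i.i.d.\ with distribution $P_{\ov\pi}$.

\begin{example}
Let $d=1$, and suppose that the density $g$ of the $k$-th kernel has a pole at $s$. More precisely, $|x-s|^\alpha g(x)\to c_\pm$ as $x\to s^\pm$, where $0<\alpha<1$ and $c_++c_->0$. Let $\ov s$ and $\ov s+t$ be the positions of this pole under $\ov F_k$ and $F$. For almost every $\ov\pi$, the other components are bounded near $\ov s$. The change of variable $x=\ov s+|t|y$ and Fatou's lemma then give $e_k^2(F)\ge c|t|^{1-\alpha}$ for $F$ near $\ov F_k$. The pole is therefore located at the rate $(n^{-1}\log n)^{1/(1-\alpha)}$. This is the rate of \cite[Theorem 7]{lecestre}, now for any number of components, all with unknown locations and scales.
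\end{example}

\begin{example}
Consider mixtures of uniform distributions on ellipsoids and simplices of $\R^d$, which may overlap. For $F$ near $\ov F_k$, the two densities that define $e_k(F)$ are bounded. They differ by at least a positive constant on the symmetric difference of the supports of $F$ and $\ov F_k$. Hence each ellipsoid or simplex is recovered at the rate $(\log n)/n$ for the volume of the symmetric difference.
\end{example}

\appendix

\section{Main results}\label{app:main}

We repeatedly use the fact that an analytic function on a connected manifold either vanishes identically or has a negligible zero set. We denote by $\fg$ and $\fg_\lambda$ the Lie algebras of $\Gamma$ and $\Gamma_\lambda$, and by $\cM$ the space of finite signed measures on $\sX$.

\subsection*{Differentiating an arbitrary kernel}

The group $\Gamma$ acts by composition on the space $C_0(\sX)$ of continuous functions vanishing at infinity, and this action is strongly continuous. Nelson's theorem \cite{nelson} states that, for a strongly continuous representation of a Lie group on a Banach space, the vectors whose orbit map is analytic are dense. Hence there is a dense subspace $\cA$ of $C_0(\sX)$ such that $\gamma\mapsto\varphi\circ\gamma$ is analytic for all $\varphi\in\cA$, and which is stable under the maps
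\[
\varphi\mapsto\varphi\circ\gamma\quad(\gamma\in\Gamma),\qquad
\varphi\mapsto \partial_Y\varphi=\frac{d}{dt}\Big|_{t=0}\varphi\circ\exp(tY)\quad(Y\in\fg).
\]
In the affine case we take for $\cA$ the span of the products of a polynomial and a non-degenerate Gaussian density, which has these properties.

For a linear form $v$ on $\cA$, define $\ip{\gamma v}{\varphi}=\ip{v}{\varphi\circ\gamma}$ and $\ip{Yv}{\varphi}=\ip{v}{\partial_Y\varphi}$. Let $\cE$ be the span of the forms $Y_1\cdots Y_p\,\mu$, where $p\ge0$, $Y_i\in\fg$ and $\mu\in\cM$. Since $\cA$ is dense, $\cM$ is a subspace of $\cE$. Limits, derivatives and analyticity in $\cE$ are always understood after evaluation at each $\varphi\in\cA$. We have
\[
\ip{\gamma Y_1\cdots Y_p\,\mu}{\varphi}=\partial_{t_1}\cdots\partial_{t_p}\big|_{t=0}\ip{\gamma\exp(t_1Y_1)\cdots\exp(t_pY_p)\mu}{\varphi}.
\]
It follows that $\gamma\mapsto\gamma v$ is analytic for all $v\in\cE$, and that the usual rules hold:
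\[
\frac{d}{dt}\exp(tY)v=\exp(tY)Yv,\quad \gamma Yv=(\mathrm{Ad}_\gamma Y)\gamma v,\quad YZv-ZYv=[Y,Z]v .
\]
We need two facts about a finite-dimensional subspace $W$ of $\cE$.
\begin{itemize}
\item[(F1)] Finitely many elements of $\cA$ separate the points of $W$. A form belongs to $W$ if and only if it vanishes on the annihilator $W^\perp\subset\cA$. In particular $W$ is closed under limits.
\item[(F2)] $W$ is stable under $Y\in\fg$ if and only if it is stable under all the $\exp(tY)$. In that case $\exp(tY)$ acts on $W$ as the exponential of $tY|_W$.
\end{itemize}
The first fact is linear algebra, and it gives the ``if'' part of the second. Conversely, if $YW\subset W$ and $v\in W$, the map $t\mapsto\exp(tY)v-e^{tY|_W}v$ is analytic and all its derivatives vanish at $0$.

We can now define $(\varphi_j)$. Let $Y_1,\dots,Y_q$ be a basis of $\fg$. The space $\cA$ is separable for the norm $\|\varphi\|_\infty+\sum_i\|\partial_{Y_i}\varphi\|_\infty$, since it embeds in $C_0(\sX)^{q+1}$. We take a dense sequence and rescale its terms so that they are bounded by one. Then:
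\begin{itemize}
\item[(F3)] A form $\mu_0+\sum_iY_i\mu_i$, with $\mu_0,\dots,\mu_q\in\cM$, that vanishes on all the $\varphi_j$ is zero.
\end{itemize}
In the affine case, the functions $\exp(-|x-t_j|^2)$ also satisfy (F3), because a tempered distribution whose convolution with a Gaussian density vanishes is zero. In both cases, (F3) and the Hahn--Banach theorem show that the $\varphi_j$ span a dense subspace of $C_0(\sX)$. Hence, for probabilities, $\|Q_n-Q\|\to0$ implies that $Q_n$ converges weakly to $Q$.

\subsection*{The geometry of one emission model}

Fix $\lambda$ and consider the cone $M_\lambda=\{wF;\ w>0,\ F\in\sF_\lambda\}$, a connected analytic manifold of dimension $1+d_\lambda$. For $\mu\in M_\lambda$, we set
\[
T(\mu)=\R\mu+\fg_\lambda\mu,\qquad T_2(\mu)=T(\mu)+\operatorname{span}\{Yv;\ Y\in\fg_\lambda,\ v\in T(\mu)\}.
\]
We call $v\in\cE$ band-limited if its orbit under $\Gamma_\lambda$ spans a finite-dimensional space. Let $B_\lambda$ be the span of the orbits of the band-limited elements of $T_2(G_\lambda)$. It is finite-dimensional and stable under $\Gamma_\lambda$ and $\fg_\lambda$. Finally, let
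\[
R(\mu)=\{v\in T(\mu);\ \fg_\lambda v\subset T(\mu)+B_\lambda\},
\]
and note that $\mu\in R(\mu)$. For $\mu=w\gamma G_\lambda$, the spaces $T(\mu)$, $T_2(\mu)$ and $R(\mu)$ are the images under $\gamma$ of those at $G_\lambda$. The band-limited elements of $T_2(\mu)$ are exactly those of $T_2(\mu)\cap B_\lambda$.

The next three lemmas are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:tangent}
The differential at $\mu$ of the inclusion $M_\lambda\to\cE$ is injective, with image $T(\mu)$. This space contains a non-zero band-limited element if and only if Assumption~\ref{ass:band} fails for $\lambda$.
\end{lemma}

\begin{lemma}\label{lem:position}
Let $V$ and $W$ be finite-dimensional subspaces of $\cE$. For almost every $\gamma\in\Gamma_\lambda$, all the elements of $\gamma V\cap W$ are band-limited.
\end{lemma}

\begin{lemma}\label{lem:flat}
Under Assumption~\ref{ass:band}, we have $R(\mu)\neq T(\mu)$. Moreover, every non-zero $v\in R(\mu)$ satisfies
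\[
T(\mu)\subset\R v+\fg_\lambda v+B_\lambda .
\]
\end{lemma}

\subsection*{Comparing two structures}

Let $\bM=M_{\lambda_1}\times\dots\times M_{\lambda_K}$ and $\bM'=M_{\lambda'_1}\times\dots\times M_{\lambda'_L}$. We write $\bmu=(\mu_k)$ and $\bnu=(\nu_l)$ for their points, and we set $\Sigma(\bmu)=\sum_k\mu_k$ and $\Sigma'(\bnu)=\sum_l\nu_l$. The spaces $T$, $T_2$ and $R$ at $\mu_k$ refer to the model $\lambda_k$, and those at $\nu_l$ to the model $\lambda'_l$.

\begin{proposition}\label{prop:two}
Under Assumption~\ref{ass:band}, the following holds for almost every $\bmu\in\bM$.
\begin{itemize}
\item[a)] The differential of $\Sigma$ at $\bmu$ is injective.
\item[b)] If $\dim\bM'<\dim\bM$, the equation $\Sigma'(\bnu)=\Sigma(\bmu)$ has no solution in $\bM'$.
\item[c)] If $\dim\bM'=\dim\bM$, every solution $\bnu$ is a permutation of $\bmu$, as a list of measures.
\end{itemize}
\end{proposition}

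\begin{proof}
\emph{Step 1: general position.} Let $B$ be the sum of all the spaces $B_{\lambda_k}$ and $B_{\lambda_l'}$. We call $\bmu$ \emph{regular} if, whenever $v_k\in T_2(\mu_k)$ for all $k$,
\begin{equation}\label{eq:regular}
v_1+\dots+v_K\in B\quad\Longrightarrow\quad v_k\in B_{\lambda_k}\ \text{ for all }k .
\end{equation}
Regular points of $\bM'$ are defined in the same way.

Write $\mu_k=w_k\gamma_kG_{\lambda_k}$, and let $V_k$ be a complement of $T_2(G_{\lambda_k})\cap B_{\lambda_k}$ in $T_2(G_{\lambda_k})$. Regularity means that the sum $B+\sum_k\gamma_kV_k$ is direct, which is an open condition. For each $k$, fix the $\gamma_j$ with $j\ne k$ and apply Lemma~\ref{lem:position} to $V=T_2(G_{\lambda_k})$ and $W=B+\sum_{j\neq k}T_2(\mu_j)$. By Fubini's theorem, almost every $\bmu$ is regular. The same holds in $\bM'$.

By Lemma~\ref{lem:tangent}, $T(\mu_k)\cap B_{\lambda_k}=\{0\}$. At a regular point, therefore,
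\begin{equation}\label{eq:direct}
\text{the sum }\ B+T(\mu_1)+\dots+T(\mu_K)\ \text{ is direct.}
\end{equation}
This proves a).

\medskip
\emph{Step 2: reduction to a local statement.} Let $p=\dim\bM$. By \eqref{eq:direct}, (F1) and the inverse function theorem, the regular points of $\bM$ form a countable union of open sets $U$ of the following kind. There is a map $\Phi:\cE\to\R^p$, given by $p$ elements of $\cA$, such that $\Phi\circ\Sigma$ is an analytic diffeomorphism from $U$ onto an open set. Fix such a $U$ and define the analytic map
\[
\kappa=(\Phi\circ\Sigma|_U)^{-1}\circ\Phi\circ\Sigma'
\]
on the open subset of $\bM'$ where this makes sense. If $\bmu\in U$ and $\Sigma'(\bnu)=\Sigma(\bmu)$, then $\bmu=\kappa(\bnu)$. When $\dim\bM'<p$, the image of $\kappa$ is negligible, which proves b).

Now let $\dim\bM'=p$. The critical values of $\kappa$ form a negligible set by Sard's theorem, and so do the images of the non-regular points. The rest of the domain of $\kappa$ is a countable union of connected open sets $U'$ of regular points, each mapped diffeomorphically onto its image. By analyticity, the equality $\Sigma'=\Sigma\circ\kappa$ holds either on a negligible subset of $U'$, whose image is negligible, or on all of $U'$.

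To prove c), it remains to treat the second case. We thus consider an analytic diffeomorphism $\bmu\mapsto\bnu(\bmu)$ between open sets of regular points such that
\begin{equation}\label{eq:local}
\sum_{k=1}^K\mu_k=\sum_{l=1}^L\nu_l(\bmu),
\end{equation}
and we show that $\bnu(\bmu)$ is always a permutation of $\bmu$.

\medskip
\emph{Step 3: first and second derivatives.} Differentiating \eqref{eq:local} gives
\begin{equation}\label{eq:T}
T:=\bigoplus_kT(\mu_k)=\bigoplus_lT(\nu_l).
\end{equation}
We next use the second fundamental form, as in \cite{gh}. For $v,v'\in T$, take a smooth map $\bmu(s,t)$ with $\bmu(0,0)=\bmu$ such that the partial derivatives of $\Sigma(\bmu(s,t))$ at the origin are $v$ and $v'$. Let $\mathrm{II}(v,v')$ be the class of $\partial_s\partial_t\Sigma(\bmu(s,t))|_{s=t=0}$ modulo $T+B$. By the chain rule, this class depends only on $(v,v')$, and it is bilinear. By \eqref{eq:local}, the same bilinear map is obtained from $\Sigma'$.

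Write $v=\sum_k(c_k+Y_k)\mu_k$ and $v'=\sum_kv_k'$ with $v_k'=(c_k'+Y_k')\mu_k$. The choice
\[
\mu_k(s,t)=e^{c_ks+c_k't}\exp(sY_k)\exp(tY_k')\mu_k
\]
shows that $\mathrm{II}(v,v')$ is the class of $\sum_kY_kv'_k$. Hence $\mathrm{II}(\cdot,v')=0$ if and only if $Yv_k'\in T+B$ for all $k$ and all $Y\in\fg_{\lambda_k}$. Since $Yv'_k\in T_2(\mu_k)$, \eqref{eq:regular} shows that this amounts to $Yv_k'\in T(\mu_k)+B_{\lambda_k}$, that is, to $v_k'\in R(\mu_k)$. Computing the kernel of $\mathrm{II}$ from both sides, we get
\begin{equation}\label{eq:R}
R:=\bigoplus_kR(\mu_k)=\bigoplus_lR(\nu_l).
\end{equation}

\medskip
\emph{Step 4: moving one component.} Since $\nu_l\in R(\nu_l)$, \eqref{eq:R} gives a unique decomposition
\[
\nu_l=\sum_kv_{lk},\qquad v_{lk}\in R(\mu_k).
\]
By \eqref{eq:local}, we have $\sum_lv_{lk}=\mu_k$ for all $k$.

Fix $k$ and $Y\in\fg_{\lambda_k}$. Replace $\mu_k$ by $\exp(tY)\mu_k$, keep the other $\mu_j$ fixed, and let $\nu_l(t)$ be the resulting value of $\nu_l$. Identity \eqref{eq:R} still holds for small $t$, so that
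\[
\nu_l(t)=\exp(tY)\,y_k(t)+\sum_{j\ne k}y_j(t),
\]
where, for every $j$, $y_j(t)$ lies in the fixed space $R(\mu_j)$ and $y_j(0)=v_{lj}$. The $y_j$ are smooth by (F1) and Cramer's rule. The derivative of $\nu_l(t)$ at $0$ thus belongs to $Yv_{lk}+R$. It also belongs to $T(\nu_l)$. As $Y$ is arbitrary,
\[
\fg_{\lambda_k}v_{lk}\subset T(\nu_l)+R .
\]
If $v_{lk}\neq0$, Lemma~\ref{lem:flat} now gives $T(\mu_k)\subset T(\nu_l)+R+B$. Since $T\cap B=\{0\}$ by \eqref{eq:direct}, we conclude that
\begin{equation}\label{eq:incl}
v_{lk}\ne0\quad\Longrightarrow\quad T(\mu_k)\subset T(\nu_l)+R .
\end{equation}

For $l\ne l'$, \eqref{eq:T} and \eqref{eq:R} give $(T(\nu_l)+R)\cap(T(\nu_{l'})+R)=R$. On the other hand, $T(\mu_k)\not\subset R$, because $T(\mu_k)\cap R=R(\mu_k)\ne T(\mu_k)$. By \eqref{eq:incl}, for each $k$ at most one $v_{lk}$ is non-zero. As their sum is $\mu_k$, there is exactly one such index $l=l(k)$, and $v_{l(k)k}=\mu_k$. Therefore
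\[
\nu_l=\sum_{k:\,l(k)=l}\mu_k .
\]
No $\nu_l$ is zero, so $k\mapsto l(k)$ is onto and $L\le K$. The same argument for the inverse diffeomorphism gives $K\le L$. The map $k\mapsto l(k)$ is thus a bijection, and $\bnu$ is a permutation of $\bmu$.
\end{proof}

\subsection*{Proof of Theorem~\ref{th:main}}

Setting $\mu_k=sw_kF_k$ identifies $\bM$ with $(0,\infty)\times\Pi_\theta$. All the properties considered below are unchanged when $\bmu$ is multiplied by a positive constant. If they hold almost everywhere in $\bM$, they therefore hold almost everywhere in $\Pi_\theta$.

(i) There are countably many structures. For almost every $\ov\pi$, Proposition~\ref{prop:two} thus holds for all $\bM'$ at once. For almost every $\ov\pi$, it is also true that $\ov F_k\notin\sF_\lambda$ whenever $\lambda\neq\lambda_k$ and $d_\lambda\le d_{\lambda_k}$. For $d_\lambda<d_{\lambda_k}$ this is part b) of the proposition with $K=L=1$. For $d_\lambda=d_{\lambda_k}$ it is the convention of Section~\ref{sec:framework}.

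Take such a $\ov\pi$, and let $\pi$ satisfy $P_\pi=P_{\ov\pi}$ and $D(\pi)\le D(\ov\pi)$. After reordering, $\pi$ has the same weights and emission distributions as $\ov\pi$. Its labels $\lambda_k'$ then satisfy $d_{\lambda'_k}\ge d_{\lambda_k}$, with equality only if $\lambda_k'=\lambda_k$. Since $D(\pi)\le D(\ov\pi)$, all the labels agree.

(ii) By Lemma~\ref{lem:tangent}, $T(G_\lambda)$ contains a non-zero element whose orbit spans a finite-dimensional space $W$. Then $T(\mu)\cap W\ne\{0\}$ for all $\mu\in M_\lambda$. For $K>\dim W$, the differential of $\Sigma$ is thus nowhere injective on $\bM=M_\lambda^K$. Its maximal rank $p<\dim\bM$ is attained on an open set with negligible complement, by analyticity.

Near a point of that set, choose $\Phi:\cE\to\R^p$, given by elements of $\cA$, such that $\Phi\circ\Sigma$ is a submersion. The differentials of $\Sigma$ and $\Phi\circ\Sigma$ have the same rank, hence the same kernel. Therefore $\Sigma$ is constant on the connected local fibres of $\Phi\circ\Sigma$, which have positive dimension. The total mass is then constant on these fibres, so the fibre through a point of $\Pi_\theta$ stays in $\Pi_\theta$. \qed

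\subsection*{Proof of Corollary~\ref{cor:all}}

The kernel $G_\lambda$ is not invariant, so $d_\lambda\ge1$. Suppose that $\mu\in\cM$ is non-zero and band-limited, and let $W$ be the span of its orbit. The group $\Gamma_\lambda$ preserves the total variation norm on $W$, so its image in $GL(W)$ has a compact closure $H$. Integrating with respect to the Haar probability of $H$, define $m=\int_H|g\mu|\,dg$. This is a finite non-zero measure. It is invariant, since $\gamma|g\mu|=|\gamma g\mu|$ for $\gamma\in\Gamma_\lambda$. This contradicts the hypothesis. Hence the only band-limited measure is zero, and Assumption~\ref{ass:band} holds. \qed

\section{Parameter estimation}

\subsection*{Proof of Theorem~\ref{th:inverse}}

We use a compactness argument, as in \cite{chen,hn}. Let $\ov\pi$ be identifiable and such that the differential of $\Sigma$ at $\ov\pi$ is injective. This holds almost everywhere. If the conclusion fails, there are admissible $\pi_n$ with $D(\pi_n)\le D(\ov\pi)$ and
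\begin{equation}\label{eq:contra}
\|P_{\pi_n}-P_{\ov\pi}\|<\ell(\pi_n,\ov\pi)/n .
\end{equation}
In particular $P_{\pi_n}$ converges weakly to $P_{\ov\pi}$. Only finitely many structures are possible. Passing to a subsequence, we may assume that the $\pi_n$ share one structure and that their weights converge, $w_{k,n}\to w_k\ge0$.

We claim that if $w_k>0$, a subsequence of $F_{k,n}$ converges in its emission model $\sF_\lambda$. This is clear in case a). In case b), we use the classical argument for the convergence of types. Let $F_{k,n}$ be the distribution of $A_nX+z_n$, where $X$ has distribution $G_\lambda$. Since $w_{k,n}F_{k,n}\le P_{\pi_n}$, the sequence $(F_{k,n})$ is tight.

Suppose that $s_n=|A_n|+|z_n|$ tends to infinity along a subsequence. A limit point $(A,z)\neq0$ of $(A_n,z_n)/s_n$ along it then satisfies $AX+z=0$ almost surely. This is impossible, as $G_\lambda$ gives no mass to hyperplanes. We may thus assume that $(A_n,z_n)$ converges to some $(A,z)$. The distribution $F_k$ of $AX+z$ satisfies $w_kF_k\le P_{\ov\pi}$. Since $P_{\ov\pi}$ gives no mass to hyperplanes, $A$ is invertible. As $\Gamma_\lambda$ is closed, the claim follows.

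The components with $w_k>0$ therefore converge, along a subsequence, to a representation of $P_{\ov\pi}$. By identifiability it is a reordering of $\ov\pi$. No $w_k$ is zero, since otherwise $D(\pi_n)>D(\ov\pi)$. After reordering, we thus have $\pi_n\to\ov\pi$ in $\Pi_\theta$.

By (F3), there is a $p$ such that $\varphi_1,\dots,\varphi_p$ separate the points of the image of the differential of $\Sigma$ at $\ov\pi$. The smooth map $\pi\mapsto(\int\varphi_j\,dP_\pi)_{j\le p}$ is then an immersion at $\ov\pi$. Hence $\|P_\pi-P_{\ov\pi}\|\ge c\,\ell(\pi,\ov\pi)$ near $\ov\pi$ for some $c>0$, which contradicts \eqref{eq:contra}. \qed

\subsection*{Proof of Theorem~\ref{th:est}}

Let $c=c(\ov\pi)$ be given by Theorem~\ref{th:inverse}, and set $a_0=c/(D(\ov\pi)+2)$. Write $P^*=n^{-1}\sum_iP_i^*$. Since $|\varphi_j|\le1$, we have $\mathbb E\|P_n-P^*\|^2\le1/n$. Changing one observation changes $\|P_n-P^*\|$ by at most $2/n$. By the bounded differences inequality,
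\[
\|P_n-P^*\|\le(1+\sqrt{2\xi})/\sqrt n
\]
with probability at least $1-e^{-\xi}$. On this event, \eqref{eq:compare} gives $\|P_n-P_{\ov\pi}\|+1/n\le r$. The definition of $\hat\pi$ then yields
\[
\|P_{\hat\pi}-P_n\|\le r+a\left[D(\ov\pi)-D(\hat\pi)\right].
\]
As $r<a$, this forces $D(\hat\pi)\le D(\ov\pi)$. Theorem~\ref{th:inverse} applies and gives
\[
c\,\ell(\hat\pi,\ov\pi)\le2r+a\left[D(\ov\pi)-D(\hat\pi)\right]<a\left[D(\ov\pi)+2\right]\le c .
\]
Hence $\ell(\hat\pi,\ov\pi)<1$, and $\hat\pi$ has structure $\theta$ up to reordering. Then $D(\hat\pi)=D(\ov\pi)$, and the first inequality becomes $\ell(\hat\pi,\ov\pi)\le2r/c$. \qed

\section{Densities with singularities}

\subsection*{Proof of Theorem~\ref{th:hell}}

Assumption~\ref{ass:sing} implies Assumption~\ref{ass:band}, by Corollary~\ref{cor:all}, and it implies case b) of Assumption~\ref{ass:comp}. Write $\eta=\ell(\pi,\ov\pi)$, and let $C$ denote constants that do not depend on $\pi$. By Theorem~\ref{th:inverse} and \eqref{eq:compare}, for almost every $\ov\pi$,
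\begin{equation}\label{eq:eta}
\eta\le C\,h(P_{\ov\pi},P_\pi).
\end{equation}
The bracket in the statement is at most $K+2$. It is therefore enough to consider $\eta$ below a constant $\eta_1\in(0,1)$. We reorder $\pi$ so that it attains the minimum in the definition of $\ell$.

Let $u_k$ and $u_k'$ be the square roots of the densities of $\ov w_k\ov F_k$ and $\ov w_kF_k$, and set $\Delta_k=|u_k'-u_k|$. The next lemma shows that two of these increments are rarely large at the same place.

\begin{lemma}\label{lem:cross}
For almost every $\ov\pi$, there exist $C$ and $\eta_1>0$ such that, whenever $\max_k\dist(F_k,\ov F_k)\le\eta\le\eta_1$,
\[
\int_{\R^d}(\Delta_k\wedge\Delta_l)^2\,dx\le C\eta^2\qquad\text{for all }k\ne l .
\]
\end{lemma}

Let $Q=\sum_k\ov w_kF_k$. Passing from weights to mixtures contracts the Hellinger distance, so $h(Q,P_\pi)\le h(\ov w,w)\le C\eta$.

Fix $x\in\R^d$ and consider the vectors $\mathbf u=(u_k(x))_k$ and $\mathbf u'=(u_k'(x))_k$ of $\R^K$. Let $\mathbf u^k$ be $\mathbf u$ with its $k$-th coordinate replaced by $u_k'(x)$. Set $g=|\mathbf u'|-|\mathbf u|$ and $g_k=|\mathbf u^k|-|\mathbf u|$, so that
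\[
\int g^2dx=2h^2(P_{\ov\pi},Q),\qquad\int g_k^2\,dx=2e_k^2(F_k).
\]
Let $j$ be an index for which $\Delta_j(x)$ is largest. The triangle inequality in $\R^K$ gives $|g_k|\le\Delta_k$ for all $k$, and $(g-g_j)^2\le\sum_{k\ne j}\Delta_k^2$. Consequently
\[
\sum_kg_k^2\le2g^2+3\sum_{k\ne j}\Delta_k^2\le2g^2+3\sum_{k<l}(\Delta_k\wedge\Delta_l)^2 .
\]
We integrate this inequality and apply Lemma~\ref{lem:cross}. Since $|w-\ov w|\le\eta$, we obtain
\[
|w-\ov w|^2+\sum_ke_k^2(F_k)\le2h^2(P_{\ov\pi},Q)+C\eta^2\le4h^2(P_{\ov\pi},P_\pi)+C\eta^2 .
\]
The result follows from \eqref{eq:eta}. \qed

\section{Lemmas}\label{app:lemmas}

\subsection*{Proof of Lemma~\ref{lem:tangent}}

We may take $\mu=G=G_\lambda$. Every tangent vector of $M_\lambda$ at $G$ is the velocity of a curve $e^{ct}\exp(tY)G$, and its image in $\cE$ is $cG+YG$. If this image is zero, (F2) gives $\exp(tY)G=e^{-ct}G$. The curve is then constant, so the tangent vector is zero. This proves the first statement.

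Suppose that $v=cG+YG\ne0$ lies in a finite-dimensional space $W$ that is stable under $\Gamma_\lambda$. For $\varphi\in W^\perp$, the function $f(t)=\ip{\exp(tY)G}{\varphi}$ is bounded on $\R$ and satisfies $f'=-cf$.
\begin{itemize}
\item If $c=0$, then $f$ is constant, so $\exp(tY)G-G\in W$ for all $t$. These measures are not all zero, because $YG\ne0$.
\item If $c\ne0$, then $f=0$, so $G\in W$. Either $d_\lambda=0$, or some one-parameter subgroup moves $G$, and its increments lie in $W$.
\end{itemize}
In both cases Assumption~\ref{ass:band} fails.

Conversely, if $d_\lambda=0$, then $G$ is itself band-limited. Suppose now that the measures $\delta_t=\exp(tY)G-G$ are all band-limited and not all zero. Then $YG\ne0$ by (F2). There is an integer $p$ such that the orbit of $\delta_t$ spans a space of dimension less than $p$ for uncountably many $t$. For any $\gamma_1,\dots,\gamma_p\in\Gamma_\lambda$ and $\psi_1,\dots,\psi_p\in\cA$, the analytic function
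\[
t\mapsto\det\big(\ip{\gamma_i\delta_t}{\psi_j}\big)_{i,j\le p}
\]
has uncountably many zeros, so it vanishes identically. Dividing by $t^p$ and letting $t\to0$ gives $\det(\ip{\gamma_iYG}{\psi_j})=0$. Thus the orbit of $YG$ spans a space of dimension less than $p$. \qed

\subsection*{Proof of Lemma~\ref{lem:position}}

For a finite-dimensional $W\subset\cE$, let $V_W(\gamma)=\{v\in V;\ \gamma v\in W\}$. By (F1), this is the kernel in $V$ of the pairing $(v,\varphi)\mapsto\ip{\gamma v}{\varphi}$ on $V\times W^\perp$. The minors of this pairing are analytic in $\gamma$. Hence $\dim V_W(\gamma)$ takes its minimal value $p(W)$ on an open set with negligible complement, and $V_W(\gamma)$ depends continuously on $\gamma$ on that set.

Since $p(W)\le\dim V$, we can choose a finite-dimensional $W_0$ that maximizes $p$. For any $W$, we have $V_{W_0}(\gamma)\subset V_{W_0+W}(\gamma)$ and $p(W_0+W)\le p(W_0)$. The two spaces are thus equal almost everywhere, which gives
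\begin{equation}\label{eq:W0}
V_W(\gamma)\subset V_{W_0}(\gamma)\qquad\text{for almost every }\gamma .
\end{equation}
Apply this to $W=gW_0$, with $g\in\Gamma_\lambda$. For every $g$, we get $V_{W_0}(g^{-1}\gamma)\subset V_{W_0}(\gamma)$ for almost every $\gamma$. By Fubini's theorem, $V_{W_0}(\gamma')\subset V_{W_0}(\gamma)$ for almost every pair $(\gamma,\gamma')$. As the dimensions agree, $V_{W_0}(\gamma)$ is almost everywhere equal to a fixed subspace $V^0$.

We then have $\gamma V^0\subset W_0$ for almost every $\gamma$, and for all $\gamma$ by continuity. The elements of $V^0$ are therefore band-limited. By \eqref{eq:W0}, $\gamma V\cap W\subset\gamma V^0$ for almost every $\gamma$. \qed

\subsection*{Proof of Lemma~\ref{lem:flat}}

Write $T=T(\mu)$, $R=R(\mu)$ and $B=B_\lambda$. By Lemma~\ref{lem:tangent}, $T\cap B=\{0\}$. If $R=T$, then $T+B$ is stable under $\fg_\lambda$, hence under $\Gamma_\lambda$ by (F2) and connectedness. Then $\mu$ is band-limited, which contradicts Lemma~\ref{lem:tangent}. This proves the first statement.

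Consider the linear space $\fk=\{Y\in\fg_\lambda;\ Y\mu\in R\}$. Since $\mu\in R\subset T$, we have
\begin{equation}\label{eq:span}
R=\R\mu+\fk\mu .
\end{equation}
Let $Y\in\fk$ and $Z\in\fg_\lambda$. Then $YZ\mu=ZY\mu+[Y,Z]\mu\in T+B$, so $T+B$ is stable under $Y$. For $v\in R$, it follows that
\[
ZYv=YZv+[Z,Y]v\in T+B .
\]
Write $Yv=v'+v''$ with $v'\in T$ and $v''\in B$. Then $Zv'\in T+B$ for all $Z$, that is, $v'\in R$. Hence $R+B$ is also stable under $Y$. By (F2), the spaces $T+B$ and $R+B$ are stable under the group $H$ generated by $\exp(\fk)$.

Next, we show that $R$ consists of measures. For $Y\in\fk$, the curve $\exp(tY)\mu$ lies in the finite-dimensional space $(R+B)\cap\cM$. By (F1), so does its derivative $Y\mu$. With \eqref{eq:span}, this gives $R\subset\cM$. The quotient $\ov R=(R+B)/B$ is therefore isomorphic, as a representation of $H$, to
\[
\big((R+B)\cap\cM\big)\big/(B\cap\cM).
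\]
On this space, $H$ preserves the quotient of the total variation norm. It thus acts on $\ov R$ as a bounded group of linear maps, and it preserves a Euclidean norm.

Let $\ov\mu\ne0$ be the class of $\mu$ in $\ov R$, and let $\mathbb S$ be the Euclidean sphere centered at $0$ that contains $\ov\mu$. Suppose that $\dim\ov R\ge2$. The smooth map $Y\mapsto\exp(Y)\ov\mu$ sends $\fk$ into $\mathbb S$. By \eqref{eq:span}, its differential at $0$ has rank at least $\dim\ov R-1$. The orbit $H\ov\mu$ thus contains a ball of $\mathbb S$ around $\ov\mu$. Since $H$ acts by isometries, the orbit contains a ball of the same radius around each of its points. It is therefore open and closed in $\mathbb S$, hence equal to $\mathbb S$.

It follows that every non-zero $v\in R$ satisfies $v\in c\gamma\mu+B$ for some $c\ne0$ and $\gamma\in H$. This is also true, trivially, when $\dim\ov R=1$. Since $B$ is stable under $\fg_\lambda$ and $\Gamma_\lambda$, we conclude that
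\[
\R v+\fg_\lambda v+B=T(\gamma\mu)+B=\gamma(T+B)=T+B .
\]
This proves the second statement. \qed

\subsection*{Proof of Lemma~\ref{lem:cross}}

For each kernel, fix the measures $m$ given by Assumption~\ref{ass:sing} b) for a countable family of compact sets whose interiors increase to $\R^d\setminus S$. Write $\ov F_k=\ov\gamma_kG_{\lambda_k}$. Let $S_k$, $N_k$ and $m_k$ be the images under $\ov\gamma_k$ of $S$, of $N$ and of any one of these measures.

We claim that for almost every $(\ov\gamma_1,\dots,\ov\gamma_K)$, all $k\ne l$ and all choices of $m_k$ and $m_l$,
\begin{equation}\label{eq:generic}
S_k\cap N_l=\emptyset\quad\text{and}\quad(m_k\otimes m_l)\{(x,y);\ |x-y|\le t\}=O(t^d)\ \text{ as }t\to0 .
\end{equation}
To see this, compose $\ov\gamma_l$ on the left with the translation by $z$. The first property fails only for $z$ in the negligible set $S_k-N_l$. The second becomes $m'(\mathcal B(z,t))=O(t^d)$, where $m'$ is the image of $m_k\otimes m_l$ under $(x,y)\mapsto x-y$. This holds for almost every $z$, by Lebesgue's differentiation theorem for finite measures. Fubini's theorem and the left invariance of the Haar measure prove the claim. For almost every $\ov\pi$, we can therefore choose the $\ov\gamma_k$ so that \eqref{eq:generic} holds.

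For $\eta$ small, $F_k=\gamma_k\ov F_k$ for an affine map $\gamma_k$ within distance $C\eta$ of the identity, because the orbit map is a submersion. Hence
\begin{equation}\label{eq:incr}
\Delta_k(x)\le C|u_k(\gamma_k^{-1}x)-u_k(x)|+C\eta\,u_k(x),\qquad|\gamma_k^{-1}x-x|\le C\eta(1+|x|).
\end{equation}
Fix $k\ne l$. We split $\R^d$ into three regions, which do not depend on $\eta$.

\emph{Far from the origin.} Take $R$ large. For $|x|>R$ and $\eta$ small, the points $x_t=x+t(\gamma_k^{-1}x-x)$, $t\in[0,1]$, satisfy $|x_t|\ge|x|/2$. Thus
\[
|u_k(\gamma_k^{-1}x)-u_k(x)|^2\le C\eta^2\int_0^1|x_t|^2|\nabla u_k(x_t)|^2dt .
\]
The maps $x\mapsto x_t$ are affine, with Jacobians close to one. Assumption~\ref{ass:sing} a) and \eqref{eq:incr} then give $\int_{|x|>R}\Delta_k^2\,dx\le C\eta^2$.

\emph{Near $S_k\cup S_l$.} By \eqref{eq:generic}, $u_l$ is of class $C^1$ near $S_k$. On a small open neighbourhood of $S_k$, we thus have $\Delta_l\le C\eta$. In the same way, $\Delta_k\le C\eta$ on a small open neighbourhood of $S_l$. This region contributes at most $C\eta^2$.

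\emph{The remaining set.} It is a compact set $J$ that avoids $S_k\cup S_l$. Assumption~\ref{ass:sing} b) shows that $u_k$ and $u_l$ are bounded on $J$. Together with \eqref{eq:incr}, it gives a constant $b$ and choices of $m_k$ and $m_l$ such that, on $J$ and for $j\in\{k,l\}$,
\[
\Delta_j\le C(\omega_j+\eta),\qquad\text{where }\ \omega_j(x)=\eta^{1-d}m_j(\mathcal B(x,b\eta)).
\]
By Fubini's theorem, $\int\omega_j\,dx\le C\eta$. By Fubini's theorem and \eqref{eq:generic},
\[
\int\omega_k\omega_l\,dx\le C\eta^{2-2d}\,\eta^d\,(m_k\otimes m_l)\{|x-y|\le2b\eta\}\le C\eta^2 .
\]
Therefore $\int_J(\Delta_k\wedge\Delta_l)^2dx\le\int_J\Delta_k\Delta_l\,dx\le C\eta^2$. Adding the three contributions proves the lemma. \qed

\end{document}
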